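\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sb}{\bar{\mathcal{S}}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{A Short Proof of the Posterior Error Bound for the\\
Sparse Knowledge Gradient Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Li, Liu and
Powell (2015), which bounds the support size and the posterior mean error of
the knowledge gradient policy with $\ell_{1,\infty}$ group Lasso. The original
proof rests on the selection and estimation theory of the high dimensional
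group Lasso. Ours uses a trace computation, the definition of the Lasso
estimate, Doob's maximal inequality and one inequality for quadratic forms. It
covers adaptive measurements and every penalty of the stated order. The trace
shows that the hypotheses force the design to have full column rank, so we
also give a direct proof of the same error rate under hypotheses that allow
more groups than measurements.
\end{abstract}

\section{Introduction}

In ranking and selection, an experimenter spends a limited number of noisy
measurements to find the best of finitely many alternatives. When the value of
an alternative is a sparse linear function of its features, the KGSpLin policy
of \citet{llp} maintains a normal belief on the coefficients. After each
measurement it solves a group Lasso problem and treats the nonzero part of the
solution as a new observation of those coefficients.

The main guarantee for this policy is Theorem 1 of \citet{llp}. It concerns
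the groups selected at every step between a warm start at time $N'$ and the
current time $n$. Their number is at most a constant times the true sparsity
$s^*$, and on them the squared error of the posterior mean is of order
$\sigma^2s^*\bar d^2\log p/n$. Here $p$ is the number of groups, $\bar d$ is
the largest group size and $\sigma^2$ is the noise variance.

We prove this theorem in three steps. First, the trace of the Gram matrix
shows that the rank in the assumed sparse Riesz condition exceeds $p$. This
gives the support bound and makes every Lasso objective strongly convex.
Second, strong convexity and one maximal inequality bound all the Lasso errors
at once. Third, the posterior mean is a weighted average with well conditioned
weights, so it inherits that bound. No result about the Lasso is quoted.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:prelim}
describes the estimator and the belief. Section~\ref{sec:results} states the
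results. The whole proof of the main theorem is in Appendices B.1--B.3.
Appendix B.4 proves the high dimensional extension, on which the main theorem
does not depend.

\section{Literature}\label{sec:lit}

\citet{frazier} analyzes the knowledge gradient for lookup table beliefs, and
\citet{negoescu} carries it over to linear beliefs. \citet{llp} introduces the
sparse version studied here. \citet{llp16} gives the corresponding rate for
the ordinary Lasso, and \citet{rna} applies the policy to RNA experiments. The
only proof of the group statement known to us is the original one. Its key
lemma is obtained by citing \citet{wei}, which extends the support bound of
\citet{zhang} to the $\ell_{1,2}$ penalty, together with the error bounds of
\citet{negahban}. We dispense with that lemma. From the original proof we keep
three ideas: the Gram matrix grows with time, the belief recursion can be
unrolled, and the spectrum of the design controls that of the weights.

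Our other tools are also familiar. Comparing the Lasso objective at the
estimate and at the truth is the usual basic inequality \citep{bickel}.
\citet{bastani} uses martingale bounds for the Lasso with adaptive data.
Ellipsoidal bounds on matrix weighted averages go back to \citet{chamberlain}.
In the extension, we count active groups through an upper sparse eigenvalue,
as in \citet{zhang}, \citet{belloni} and \citet{foucart}. We solve a
restricted problem and then check global optimality, in the spirit of
\citet{wainwright}, and we use the fact that all solutions share one fitted
vector \citep{tibshirani}.

\section{Notation and Preliminaries}\label{sec:prelim}

The groups $\cG_1,\dots,\cG_p$ partition $\{1,\dots,m\}$. The largest has size
$\bar d$, and $d\ge1$ is the ratio of the largest size to the smallest. For a
set $\cS$ of groups, $u_\cS$ is the corresponding subvector and $M_\cS$ the
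principal submatrix. We write $\|\cdot\|$ for the Euclidean or operator norm,
$\|u\|_{1,\infty}=\sum_j\|u_{\cG_j}\|_\infty$, and $\preceq$ for the
semidefinite order. The true coefficient vector $\vt$ has group support
$\cS^*$ of size $s^*$. We take $s^*\ge1$ and $p\ge2$, so that the claimed rate
is nonzero, and put
\[
L:=s^*\bar d^2\log p .
\]
Unless stated otherwise, $k$ ranges over $N'\le k\le n$. The one result we
quote is Doob's maximal inequality: a nonnegative submartingale
$Z_0,\dots,Z_n$ satisfies
$\mathbb P(\max_iZ_i\ge z)\le\mathbb EZ_n/z$ for every $z>0$.

\subsection{The $\ell_{1,\infty}$ Group Lasso}

We observe $y^i=(x^{i-1})^T\vt+\epsilon^i$, where $x^{i-1}\in\mathbb R^m$ may
depend on the past in any way. The knowledge gradient is one such rule. Let
$X_k$ have rows $x^0,\dots,x^{k-1}$, and set
\[
R_k=X_k^TX_k,\qquad g_k=\sum_{i=1}^kx^{i-1}\epsilon^i .
\]
The estimate $\hat\vt^k$ is any minimizer of
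\[
F_k(\beta)=\frac12\sum_{i=1}^k\big(y^i-(x^{i-1})^T\beta\big)^2
+\lambda_k\|\beta\|_{1,\infty}.
\]
Its error is $e_k=\hat\vt^k-\vt$, its group support is $\cS^k$, and
$\Sb=\bigcap_k\cS^k$. If $F_k(\vt+e)\le F_k(\vt)$, then expanding the square
and applying the triangle inequality gives
\begin{equation}\label{basic}
\tfrac12e^TR_ke\le g_k^Te+\lambda_k\|e_{\cS^*}\|_{1,\infty}
-\lambda_k\|e_{(\cS^*)^c}\|_{1,\infty},
\qquad\text{where }\|e_{\cS^*}\|_{1,\infty}\le\sqrt{s^*}\,\|e\| .
\end{equation}

\subsection{Bayesian Update}

At time $k$, with $\cS=\cS^k$, the policy assigns to $\hat\vt^k_\cS$ the
covariance
\begin{equation}\label{cov}
\hat\Sigma^k=\sigma^2M_k+\lambda_k^2M_k\Gamma_kM_k,\qquad
M_k=[(R_k)_\cS]^{-1}.
\end{equation}
Here $\Gamma_k$ is a simulated covariance matrix whose eigenvalues have been
truncated to a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$. The
belief $\mathcal N(\vt^{k-1},\Sigma^{k-1})$ is then updated by Bayes' rule,
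with $\hat\vt^k_\cS$ regarded as a normal observation of the coefficients in
$\cS$. Let $Q_k=(\Sigma^k)^{-1}$, and let $W_k$ be $(\hat\Sigma^k)^{-1}$
padded with zeros to size $m\times m$. The update is
\[
Q_k=Q_{k-1}+W_k,\qquad Q_k\vt^k=Q_{k-1}\vt^{k-1}+W_k\hat\vt^k ,
\]
and its marginal on $\cS$ is the pair of equations in Section 4.2 of
\citet{llp}. Write $Q=Q_{N'-1}$, $\delta_0=\vt^{N'-1}-\vt$ and
$\delta=\vt^n-\vt$. Summing over $k$ gives
\begin{equation}\label{unroll}
\Big(Q+\sum_kW_k\Big)\delta=Q\delta_0+\sum_kW_ke_k .
\end{equation}
The starting belief enters our bounds only through $V:=\delta_0^TQ\delta_0$.
When the warm start consists of historical data, this belief is the prior and
$V$ is a fixed number. Otherwise the bounds hold with the realized value
of $V$.

\begin{remark}\label{rem:update}
\citet{llp} displays the update only on the block $\cS$. The other entries
cannot in general be left unchanged: with unit variances and covariance $1/2$,
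lowering one variance to $1/8$ gives an indefinite matrix. We have therefore
completed the update by Bayes' rule. The original proof works instead with
\eqref{unroll} restricted to $\Sb$, where the vectors and the $W_k$ are
replaced by their $\Sb$ blocks and $Q$ by $(\Sigma^{N'-1}_{\Sb})^{-1}$. The two
versions agree on $\Sb$ when the support does not change. Our proofs apply
word for word to both.
\end{remark}

\section{Theoretical Results}\label{sec:results}

We first treat the hypotheses of \citet{llp}, and then remove the bound on the
length of the measurement vectors. For random designs, the conditions on the
design are meant to hold almost surely.

\subsection{Bayesian Posterior Mean Estimation Error Bound}

\begin{assumption}\label{a:noise}
Each $\epsilon^i$ has law $\mathcal N(0,\sigma^2)$ and is independent of the
past, including $x^{i-1}$.
\end{assumption}

\begin{assumption}\label{a:rows}
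Every measurement vector satisfies $\|x^i\|^2\le B$.
\end{assumption}

\begin{assumption}\label{a:src}
We have $N'\le n\le cN'$ with $c>1$, and the sparse Riesz condition
\[
c_*N'I\preceq(R_{N'})_\cS\preceq c^*N'I
\]
holds for every set $\cS$ of at most $C_3s^*$ groups, where $0<c_*<c^*$ and
$C_3=2+4dc\max(c^*,B)/c_*$.
\end{assumption}

These are Assumptions 1, 4 and 5 of \citet{llp}, without the block
normalization, which we do not need. Their condition
$\lambda_k=O(\bar d\sqrt{k\log p})$ gives a constant $A$ such that
\begin{equation}\label{lambda}
0\le\lambda_k\le A\sigma\bar d\sqrt{n\log p}.
\end{equation}
The two design assumptions together control the entire Gram matrix.

\begin{proposition}\label{prop:trace}
Under Assumptions \ref{a:rows} and \ref{a:src}, we have $p\le B/c_*<C_3$ and
$(c_*/c)\,nI\preceq R_k\preceq BnI$ for all $k$.
\end{proposition}

The next lemma is deterministic. It passes from the Lasso errors to the
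posterior error.

\begin{lemma}\label{lem:avg}
Suppose that \eqref{lambda} holds and that
$anI\preceq(R_k)_{\cS^k}\preceq bnI$ for all $k$, where $0<a\le b$. With
$\kappa=(b/a)^2C_{\max}/C_{\min}$ and $K=2/a+C_{\max}A^2/a^2$,
\[
\|\vt^n_{\Sb}-\vt_{\Sb}\|^2\le\kappa\max_k\|e_k\|^2
+\frac{KV\sigma^2\bar d^2\log p}{n\,(n-N'+1)} .
\]
\end{lemma}

These two facts lead to Theorem 1 of \citet{llp}, with an explicit
probability.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:noise}--\ref{a:src} and \eqref{lambda}, there is a
constant $C_4$, depending only on $c,c_*,B,A,C_{\min},C_{\max}$ and $V$, for
which the following hold.
\begin{itemize}
\item[(1)] $|\Sb|\le C_3|\cS^*|$ with probability one.
\item[(2)] With probability at least $1-1/L$,
\[
\|\vt^n_{\Sb}-\vt_{\Sb}\|^2\le\frac{C_4\sigma^2s^*\bar d^2\log p}{n}.
\]
More generally, for every $t\ge L$ the left side is at most $C_4\sigma^2t/n$
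with probability at least $1-1/t$.
\end{itemize}
\end{theorem}

\begin{remark}
The original statement asserts a probability converging to one, without naming
the limit. Part (2) gives this as $L\to\infty$, in particular as
$p\to\infty$. If $L$ stays fixed, it gives this for $t\to\infty$ arbitrarily
slowly. \citet{wei} likewise requires a diverging factor when $p$ is fixed.

That factor cannot be removed. Take two groups of size one, $\vt=(1,1)^T$, a
fixed starting belief, and $n=N'$ even, with rows alternating between $(1,1)$
and $(1,-1)$. Then $R_n=nI$, and with probability tending to one both groups
are selected and $e_n=(g_n-\lambda_n(1,1)^T)/n$. By \eqref{unroll},
$\delta-e_n=(Q+W_n)^{-1}Q(\delta_0-e_n)=O_P(1/n)$. Since
$g_n/\sqrt n\sim\mathcal N(0,\sigma^2I)$, the vector $\sqrt n\,\delta$ leaves
any fixed ball with probability bounded away from zero.
\end{remark}

\begin{remark}
The original $C_4$ also depends on $B$ and on the starting belief, because its
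proof absorbs a term containing
$\Delta=\|(\Sigma^{N'-1}_{\Sb})^{-1}\|\,\|(\delta_0)_{\Sb}\|$. Some dependence
on that belief is unavoidable, since a belief concentrated tightly enough at a
wrong point hardly moves. The end of Appendix B.2 shows how to use $\Delta$ in
place of $V$.
\end{remark}

\subsection{Estimation Error Bound in High Dimensions}

By Proposition~\ref{prop:trace}, the original hypotheses force $m\le N'$, and
$p$ can grow only if $B/c_*$ grows with it. To allow $p\gg n$ with fixed
constants, we drop Assumption~\ref{a:rows} and impose the sparse Riesz
condition at all times from $N'$ to $n$.

\begin{theorem}\label{thm:high}
Let $0<a\le b$ and $q=\lceil36\,\bar ds^*b/a\rceil$. Suppose that
Assumption~\ref{a:noise} and \eqref{lambda} hold, that
$\lambda_k\ge5\sigma\bar d\sqrt{bn\log p}$, and that
$anI\preceq(R_k)_\cS\preceq bnI$ for all $k$ and all $|\cS|\le q+s^*+1$. Then,
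with probability at least $1-p^{-\bar d}$,
\begin{itemize}
\item[(1)] $|\Sb|\le\max_k|\cS^k|\le q$;
\item[(2)] $\|\vt^n_{\Sb}-\vt_{\Sb}\|^2\le
(9\kappa A^2/a^2+KV)\,\sigma^2s^*\bar d^2\log p/n$, with $\kappa$ and $K$ as
in Lemma~\ref{lem:avg}.
\end{itemize}
\end{theorem}

\begin{remark}
The support bound here contains $\bar d$ where $C_3$ contains $d$. The factor
comes from comparing the $\ell_1$ and $\ell_2$ norms within a group. Under the
original hypotheses, Proposition~\ref{prop:trace} supplies the design
condition with $a=c_*/c$ and $b=B$. So for penalties with a large enough
constant, Theorem~\ref{thm:main}(2) also holds with failure probability
$p^{-\bar d}$, after adjusting $C_4$.
\end{remark}

\section{Conclusion}

The posterior error bound for KGSpLin needs no sparse recovery theory. Its
hypotheses make each Lasso problem strongly convex, and averaging the
solutions costs only a condition number and a term for the starting belief.
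When there are more groups than measurements, a short count of the active
groups restores the same rate. Neither argument uses the form of the sampling
rule, so both apply to any policy that shares this belief update.

\appendix
\section*{Appendix A. Notation}

\begin{center}\small
\begin{tabular}{ll}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$p,\ \bar d,\ s^*,\ L$&Number of groups, largest size, true sparsity, and
$s^*\bar d^2\log p$\\
$R_k,\ g_k$&Gram matrix and noise sum after $k$ measurements\\
$e_k,\ \cS^k,\ \Sb$&Lasso error, Lasso support, and intersection of the
supports\\
$W_k$&Precision assigned to the $k$th Lasso estimate\\
$Q,\ \delta_0,\ V$&Starting precision, starting error, and
$\delta_0^TQ\delta_0$\\
$\delta$&Error of the posterior mean at time $n$\\\hline
\end{tabular}
\end{center}

\section*{Appendix B. Proofs}

\subsection*{B.1 Proof of Proposition \ref{prop:trace}}

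Assumption~\ref{a:src} applies to each single group, so every diagonal entry
of $R_{N'}$ is at least $c_*N'$. Hence
\[
mc_*N'\le\operatorname{tr}R_{N'}=\sum_{i=0}^{N'-1}\|x^i\|^2\le BN',
\]
and $p\le m\le B/c_*<C_3\le C_3s^*$. Assumption~\ref{a:src} therefore applies
to the set of all groups, which gives
$R_k\succeq R_{N'}\succeq c_*N'I\succeq(c_*/c)\,nI$. Finally,
$\|R_k\|\le\operatorname{tr}R_k\le Bn$. \qed

\subsection*{B.2 Proof of Lemma \ref{lem:avg}}

Put $v_k=\sigma^2/(an)+C_{\max}\lambda_k^2/(an)^2$. The eigenvalues of $M_k$
lie in $[1/(bn),1/(an)]$, so by \eqref{cov} those of $\hat\Sigma^k$ lie in
$[v_k/\kappa,v_k]$. Since $\Sb\subseteq\cS^k$, every vector $u$ satisfies
\[
\|u_{\Sb}\|^2/v_k\le u^TW_ku\le\kappa\|u\|^2/v_k .
\]
Multiply \eqref{unroll} by $2\delta^T$. To each term on the right apply
$2\delta^TWu\le\delta^TW\delta+u^TWu$, which holds for any $W\succeq0$. After
cancelling and dropping $\delta^TQ\delta\ge0$, we obtain the middle inequality
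in
\[
w\|\delta_{\Sb}\|^2\le\sum_k\delta^TW_k\delta\le V+\sum_ke_k^TW_ke_k
\le V+\kappa w\max_k\|e_k\|^2,\qquad w:=\sum_k\frac1{v_k}.
\]
By \eqref{lambda} and $2\log p\ge1$, each of the $n-N'+1$ numbers $v_k$ is at
most $K\sigma^2\bar d^2\log p/n$. Dividing by $w$ proves the lemma. \qed

\medskip
For the restricted version in Remark~\ref{rem:update}, one may instead use
$2\delta^TQ\delta_0\le2\Delta\|\delta\|$. The same chain then gives
$\|\delta\|\le\sqrt\kappa\max_k\|e_k\|+2\Delta/w$, whose last term is the one
absorbed in the original proof.

\subsection*{B.3 Proof of Theorem \ref{thm:main}}

Proposition~\ref{prop:trace} gives $|\Sb|\le p<C_3s^*$, which is part (1). For
part (2), let $a=c_*/c$ and $b=B$. By the same proposition and \eqref{basic},
\[
\tfrac12an\|e_k\|^2\le\big(\|g_k\|+\lambda_k\sqrt{s^*}\big)\|e_k\| .
\]
The sums $g_k$ form a martingale with
$\mathbb E\|g_n\|^2=\sigma^2\sum_{i<n}\mathbb E\|x^i\|^2\le\sigma^2Bn$. Doob's
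inequality for $\|g_k\|^2$ shows that $\max_k\|g_k\|\le\sigma\sqrt{Bnt}$ with
probability at least $1-1/t$. Also $\lambda_k\sqrt{s^*}\le A\sigma\sqrt{nt}$,
because $t\ge L$. On that event,
\[
\max_k\|e_k\|^2\le\frac{4(\sqrt B+A)^2}{a^2}\cdot\frac{\sigma^2t}{n}.
\]
Lemma~\ref{lem:avg} now gives part (2) with
$C_4=4\kappa(\sqrt B+A)^2/a^2+KV$. \qed

\subsection*{B.4 Proof of Theorem \ref{thm:high}}

We first bound the noise. Let $u$ have entries $\pm1$ on one group and zeros
elsewhere, so that $u^TR_iu\le u^TR_nu\le bn\bar d$ for $i\le n$. For
$\theta>0$, the process $\exp(\theta u^Tg_i-\theta^2\sigma^2u^TR_iu/2)$ is a
martingale of mean one. Take $z=\frac52\sigma\bar d\sqrt{bn\log p}$ and
$\theta=z/(\sigma^2bn\bar d)$. Doob's inequality gives
\[
\mathbb P\big(\max_ku^Tg_k\ge z\big)
\le\exp\big(-z^2/(2\sigma^2bn\bar d)\big)\le p^{-3\bar d}.
\]
There are at most $p2^{\bar d}\le p^{2\bar d}$ such vectors $u$. So with
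probability at least $1-p^{-\bar d}$ we have
$\|(g_k)_{\cG_j}\|_1\le\lambda_k/2$ for all $j$ and $k$. We work on this
event, fix $k$, and drop it from the notation.

Let $r=q+s^*+1$. Call $\beta=\vt+e$ \emph{admissible} if the union of its
group support with $\cS^*$ has at most $r$ groups. Suppose $\beta$ is
admissible and $F(\beta)\le F(\vt)$. Since
$g^Te\le\frac\lambda2\|e\|_{1,\infty}$, inequality \eqref{basic} yields
$an\|e\|^2\le e^TRe\le3\lambda\sqrt{s^*}\|e\|$. Thus
\begin{equation}\label{adm}
\|e\|\le\frac{3\lambda\sqrt{s^*}}{an},\qquad
e^TRe\le\frac{9\lambda^2s^*}{an}.
\end{equation}

Now let $\beta=\vt+e$ minimize $F$ over the admissible vectors. It exists and
satisfies \eqref{adm}, because these vectors form a closed set containing
$\vt$ and $F$ is continuous and coercive. Let
$J=\{j:\|(Re)_{\cG_j}\|_1\ge\lambda/2\}$. If $U\subseteq J$ and $|U|\le r$,
the columns of $X$ in $U$ form a matrix of norm at most $\sqrt{bn}$, so
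\[
|U|\,\frac{\lambda^2}{4\bar d}\le\|(X^TXe)_U\|^2\le bn\,e^TRe
\le\frac{9\lambda^2s^*b}{a}.
\]
Hence $|U|\le q$. As $r\ge q+1$, it follows that $|J|\le q$.

If $\beta_{\cG_j}\ne0$, rescaling that block preserves admissibility, and
differentiating in the scale gives
$(g-Re)_{\cG_j}^T\beta_{\cG_j}=\lambda\|\beta_{\cG_j}\|_\infty$. Then
$\|(g-Re)_{\cG_j}\|_1\ge\lambda$, so $j\in J$. The support of $\beta$ together
with $\cS^*$ therefore has at most $r-1$ groups, and changing any one block
keeps $\beta$ admissible. Consequently $(g-Re)_{\cG_j}$ is a subgradient of
$\lambda\|\cdot\|_\infty$ at $\beta_{\cG_j}$ for every $j$. This is the
condition for $\beta$ to minimize $F$ on all of $\mathbb R^m$.

Any other minimizer $\hat\vt$ has $X\hat\vt=X\beta$, because the loss is
strictly convex in the fitted vector. It thus has the same vector $Re$, and
the rescaling argument places its support in $J$. This proves part (1). It
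also shows that $\hat\vt$ is admissible, so \eqref{adm} and \eqref{lambda}
give $\|e_k\|^2\le9A^2\sigma^2L/(a^2n)$ for every $k$. Part (2) follows from
Lemma~\ref{lem:avg}. \qed

\begin{thebibliography}{99}\small

\bibitem[Bastani and Bayati(2020)]{bastani}
H. Bastani and M. Bayati. Online decision making with high-dimensional
covariates. \emph{Operations Research}, 68:276--294, 2020.

\bibitem[Belloni and Chernozhukov(2013)]{belloni}
A. Belloni and V. Chernozhukov. Least squares after model selection in
high-dimensional sparse models. \emph{Bernoulli}, 19:521--547, 2013.

\bibitem[Bickel et~al.(2009)]{bickel}
P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and
Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Chamberlain and Leamer(1976)]{chamberlain}
G. Chamberlain and E. E. Leamer. Matrix weighted averages and posterior
bounds. \emph{Journal of the Royal Statistical Society B}, 38:73--84, 1976.

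\bibitem[Foucart(2022)]{foucart}
S. Foucart. The sparsity of LASSO-type minimizers. arXiv:2209.04986, 2022.

\bibitem[Frazier et~al.(2008)]{frazier}
P. I. Frazier, W. B. Powell and S. Dayanik. A knowledge-gradient policy for
sequential information collection. \emph{SIAM Journal on Control and
Optimization}, 47:2410--2439, 2008.

\bibitem[Li et~al.(2015a)]{llp}
Y. Li, H. Liu and W. B. Powell. The knowledge gradient policy using a sparse
additive belief model. arXiv:1503.05567, 2015.

\bibitem[Li et~al.(2015b)]{rna}
Y. Li, K. G. Reyes, J. Vazquez-Anderson, Y. Wang, L. M. Contreras and
W. B. Powell. A knowledge gradient policy for sequencing experiments to
identify the structure of RNA molecules using a sparse additive belief model.
arXiv:1508.01551, 2015.

\bibitem[Li et~al.(2016)]{llp16}
Y. Li, H. Liu and W. B. Powell. A Lasso-based sparse knowledge gradient policy
for sequential optimal learning. \emph{AISTATS}, PMLR 51:417--425, 2016.

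\bibitem[Negahban et~al.(2012)]{negahban}
S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework
for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statistical Science}, 27:538--557, 2012.

\bibitem[Negoescu et~al.(2011)]{negoescu}
D. M. Negoescu, P. I. Frazier and W. B. Powell. The knowledge-gradient
algorithm for sequencing experiments in drug discovery. \emph{INFORMS Journal
on Computing}, 23:346--363, 2011.

\bibitem[Tibshirani(2013)]{tibshirani}
R. J. Tibshirani. The lasso problem and uniqueness. \emph{Electronic Journal
of Statistics}, 7:1456--1490, 2013.

\bibitem[Wainwright(2009)]{wainwright}
M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity
recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE
Transactions on Information Theory}, 55:2183--2202, 2009.

\bibitem[Wei and Huang(2010)]{wei}
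F. Wei and J. Huang. Consistent group selection in high-dimensional linear
regression. \emph{Bernoulli}, 16:1369--1384, 2010.

\bibitem[Zhang and Huang(2008)]{zhang}
C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in
high-dimensional linear regression. \emph{Annals of Statistics},
36:1567--1594, 2008.

\end{thebibliography}

\end{document}
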